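# A note on the hypertranscendence of the optimal reinsurance threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with Brownian reserves buys proportional reinsurance and maximizes the expected discounted utility $c^p/p$, $0<p<1$, of its dividend rate. Liang and Palmowski gave elementary formulas for the level $x^*$ at which reinsurance stops, and for the solution below that level. We show that these formulas are only strict one-sided bounds and that no exact elementary formulas exist. Wherever $x^*>0$, the threshold satisfies no algebraic differential equation as a function of the claim rate, the volatility, the discount rate or the risk aversion. The same holds for the value and for both controls at any fixed reserve in $(0,x^*)$. For large discount rates we also give a lower bound on the error of every non-oscillating formula for $x^*$ that satisfies such an equation.

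**Contents.** 1. Introduction. 2. HJB equation. 3. Reinsurance region. 4. Volatility and discount rate. 5. Risk aversion. 6. Numerical example. 7. Conclusions.

## 1. Introduction

Diffusion models are popular in dividend optimization largely because they lead to formulas. For a risk-neutral insurer with proportional reinsurance, such formulas were found by Højgaard and Taksar [4]. Hubalek and Schachermayer [5] treated power utility of the dividend rate without reinsurance, including the limit of small risk aversion. Liang and Palmowski [6] combined the two features. Their reserve process and value function are
$$dX_t=\big((\theta-\eta q_t)a-c_t\big)dt+b(1-q_t)\,dB_t,\qquad V(x)=\sup\mathbb E_x\int_0^\tau e^{-\beta t}\frac{c_t^p}{p}\,dt .$$
Here $a,b,\beta>0$, $\eta\ge\theta>0$, $0<p<1$ and $\tau=\inf\{t:X_t<0\}$. The ceded proportion $q_t\in[0,1]$ and the dividend rate $c_t\ge0$ are progressively measurable. Reinsurance is called cheap if $\eta=\theta$.

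According to Theorems 7 and 11 of [6], reinsurance is bought below a threshold $x^*$, and both $x^*$ and the solution on $(0,x^*]$ are explicit. In the cheap case the threshold given there is $b^2(1-p)/(\theta a)$. We ask how explicit this part of the solution can be.

An analytic function $F(s)$ is *differentially algebraic* (DA) if $P(s,F,F',\dots,F^{(r)})=0$ for some nonzero complex polynomial $P$. Otherwise it is *hypertranscendental*. The DA class contains the elementary functions, the Lambert function, and Bessel and hypergeometric functions with fixed indices. It is closed under arithmetic, differentiation, integration, composition, inversion and analytic continuation; see Ostrowski [8] and Rubel [10].

Our results cover both cheap and non-cheap reinsurance.

* Under the assumptions of [6], the formulas given there strictly underestimate the threshold and both controls, and strictly overestimate the value (Theorem 5).
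* Wherever $x^*>0$, the threshold is hypertranscendental in each of $a,b,\beta$ (Theorem 8) and in $p$ (Theorem 12). So are $V(x)$, $c(x)$ and $q(x)$ for fixed $0<x<x^*$.
* Every DA formula in $\beta$ that lies in a Hardy field misses $x^*$ by at least $\beta^{-M}$, for some $M$ and all large $\beta$ (Theorem 8).

The cheap case is Merton's problem with a cap on the risky position. For such problems Vila and Zariphopoulou [12] and Tian and Zhu [11] established the threshold structure, with the threshold determined implicitly by smooth fit. That a cap changes the policy before it binds goes back to Grossman and Vila [2] and to [12]. Theorem 5 is an instance of this effect.

Our main contribution is Theorems 8 and 12. Closed forms have been excluded in other control problems, for example for Witsenhausen's optimal controller [13], but we know of no hypertranscendence result for a dividend problem. The proofs use classical tools: the nonlinear Stokes phenomenon (see Costin [1]), the arguments of Ramis–Sibuya and Watson (see Loday-Richaud [7]), and an extension of Hölder's theorem on the Gamma function (Hardouin and Singer [3]).

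Section 2 solves the control problem. Section 3 reduces the quantities above to a single number $z^*$, which is studied in Sections 4 and 5. Section 6 returns to the example of [6], and Section 7 concludes.

## 2. HJB equation

The HJB equation is
$$\max_{0\le q\le1,\;c\ge0}\Big\{\big((\theta-\eta q)a-c\big)v'+\tfrac12b^2(1-q)^2v''+\frac{c^p}p\Big\}=\beta v,\qquad v(0)=0. \tag{1}$$
Throughout we write
$$\mu=\eta a,\quad \gamma=1-p,\quad n=\frac1\gamma,\quad \lambda=\frac{2b^2\beta}{\mu^2},\quad \alpha=1+\lambda,\quad m=\frac{2\theta}\eta,\quad \delta=2-m .$$
Thus $0<m\le2$, and $\delta=0$ is the cheap case.

Where no reinsurance is bought, (1) will reduce to
$$yK'=\gamma K+y-\varepsilon-\frac1K. \tag{2}$$
With $1/K=U=y-\varepsilon+w$, this reads
$$w'=\frac{wU^2-\gamma U}{y}-1. \tag{3}$$
We need a standard sectorial existence result, with complex parameters.

**Lemma 1.** *Fix $L>0$. For large $r_0$, equation (3) has a solution $w(y;\gamma,\varepsilon)$ that is holomorphic for $|y|>r_0$, $|\arg y|<3\pi/5$, $|\gamma|,|\varepsilon|<L$. It has a uniform asymptotic expansion*
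$$w\sim\frac{1+\gamma}y+\frac{(2+\gamma)\varepsilon}{y^2}+\frac{(3+\gamma)(\varepsilon^2-1-\gamma)}{y^3}+\cdots \tag{4}$$
*with coefficients polynomial in $\gamma,\varepsilon$. It is the only solution tending to $0$ as $y\to+\infty$, and hence it is real for real data.*

*Proof.* With $t=y^2/2$, equation (3) becomes $dw/dt=w+H(t,w)$, where $|H|+|H_w|\le C|t|^{-1/2}$ for $|w|\le1\le|t|$.

For $\vartheta\in\{0,\pm3\pi/8\}$, let $\Pi_\vartheta$ be the half-plane $\operatorname{Re}(te^{-2i\vartheta})>r$, with $|\arg t-2\vartheta|<\pi/2$. It contains the ray of direction $\vartheta$ from each of its points. For large $r$ the map
$$w\mapsto-\int_t^{t+\infty e^{i\vartheta}}e^{t-t'}H(t',w(t'))\,dt'$$
is a contraction of the unit ball of bounded holomorphic functions on $\Pi_\vartheta$. Its fixed point solves the equation and is holomorphic in the parameters.

Any solution bounded by $1$ on one of these rays satisfies the same integral equation there, so it is unique. This proves the last assertion. It also shows that the three fixed points agree on overlaps, so they define $w$ on the stated sector.

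Comparing coefficients in (3) gives a unique formal solution (4). Its $M$-th partial sum solves the $t$-equation up to $O(|y|^{-M-1})$. On the ray from $t$ we have $|t'|\ge|t|\sin(\pi/8)$. The contraction estimate on that ray therefore shows that $w$ differs from the partial sum by $O(|y|^{-M-1})$. ∎

Let $K(y;\gamma,\varepsilon)$ denote the corresponding solution of (2) and its continuation along the real axis. By Cauchy's estimates, expansions in a sector may be differentiated in any slightly smaller sector. We use this without comment.

Define $R(f)=f$ for $0<f\le1$ and $R(f)=1/(2-f)$ for $1\le f<2$. Put $\Psi(f)=f+\lambda R(f)$. As in [4, 6], we take minus the logarithm of the marginal value, up to a shift, as the variable $\xi$. This leads to
$$f'(\xi)=\Psi(f)-\delta-z,\qquad z=e^{n\xi}. \tag{5}$$
Where $f\ge1$, the function $k=2-f$ satisfies
$$nz\frac{dk}{dz}=k+z-m-\frac\lambda k. \tag{6}$$
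We select the solution
$$k=\sqrt{\lambda\gamma}\,K(y;\gamma,\varepsilon),\qquad z=\sqrt{\lambda/\gamma}\;y,\qquad \varepsilon=m\sqrt{\gamma/\lambda}. \tag{7}$$

**Proposition 2.** *The solution of (5) given by (7) for large $\xi$ extends to $\mathbb R$, with $0<f<2$, $f'>0$ and $\Psi(f(\xi))\to\delta$ as $\xi\to-\infty$. Put $N=f-\delta+\gamma z/p$. Let $\xi_0$ be the zero of $N$ if $\delta>0$, and $\xi_0=-\infty$ if $\delta=0$. The value function and an optimal feedback are given, for $\xi>\xi_0$, by*
$$x=\frac{b^2}\mu\int_{\xi_0}^\xi R(f),\qquad c=\frac{\mu z}2,\qquad q=(1-f)^+,\qquad V=\frac\mu{2\beta}c^{-\gamma}N. \tag{8}$$

*Proof.* By Lemma 1, $f\to2$ and $f'>0$ for large $\xi$. Since $\Psi\in C^1$, we have $f''=\Psi'(f)f'-nz$. At a largest zero of $f'$ we would have $f''<0$, which is impossible. Hence $f'>0$ and $\Psi(f)>\delta+z$, so $f$ continues to all of $\mathbb R$. The limit at $-\infty$ follows from (5).

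If $\delta>0$, then $f(-\infty)<\delta$, so the increasing function $N$ has exactly one zero. If $\delta=0$, then (5) is linear near $-\infty$, and $f=O(e^{\kappa\xi})$ for some $\kappa>1$. In both cases the formulas for $x$ and $V$ define a function $v>0$ on $(0,\infty)$ with $v(0+)=0$.

From $N'=N+\lambda R(f)$ we get $v'=c^{-\gamma}$ and $-v'/v''=b^2R(f)/\mu$. The left side of (1) is therefore
$$\frac{\mu v'}2\Big[\max_{0\le r\le1}\Big(2r-\frac{r^2}{R(f)}\Big)-\delta+\frac{\gamma z}p\Big]=\frac{\mu v'}2N=\beta v,$$
and the maximizers are those in (8).

For $h>0$, the function $v(\cdot+h)$ is a nonnegative $C^2$ solution of the differential equation on $[0,\infty)$. Itô's formula and localization give $V\le v(\cdot+h)$. Hence $V\le v$.

Conversely, use the feedback (8), which is locally Lipschitz, until $0$ is reached, and pay nothing afterwards. Then $X_t\le x+\theta at+Z_t$ for a martingale $Z$ with $d\langle Z\rangle_t\le b^2dt$. By concavity, $e^{-\beta t}v(X_t)\le Ce^{-\beta t}(1+t+|Z_t|)$. This bound tends to $0$ and has an integrable supremum. Apply Itô's formula up to the minimum of $j$ and the exit time from $(1/j,j)$, and let $j\to\infty$. The terminal term vanishes by dominated convergence, so the feedback earns $v(x)$. ∎

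If $\delta<\alpha=\Psi(1)$, there is exactly one $\xi^*$ with $f(\xi^*)=1$. We set
$$z^*=e^{n\xi^*}.$$
By Lemma 1, analytic dependence in (6) and $f'>0$, the number $z^*$ is real-analytic in the parameters throughout the region $\delta<\alpha$.

**Assumption 1.** $\delta<\alpha$ and $1-\delta+\gamma z^*/p>0$.

This says exactly that reinsurance is bought on a nonempty interval $(0,x^*)$, where $x^*=x(\xi^*)$. It is an open condition, and it holds whenever $\eta\le2\theta$.

Integrating (5) over $(\xi_0,\xi^*)$ and writing $z_0=e^{n\xi_0}$ gives
$$x^*=\frac{b^2}{\alpha\mu}\Big[1-\delta+\gamma z^*+\frac{\gamma^2z_0}p+\gamma\delta\log\frac{z^*}{z_0}\Big]. \tag{9}$$
The last two terms are absent in the cheap case.

## 3. Reinsurance region

Suppose that $\delta<\alpha$ and $\alpha\ne n$. For $\xi\le\xi^*$ equation (5) is linear. Thus $f=f_{A^*}$ there for some constant $A^*$, where
$$f_A(\xi)=\frac\delta\alpha+\frac{e^{n\xi}}{\alpha-n}+Ae^{\alpha\xi}.$$
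Replace both $f$ and $R(f)$ by $f_A$ in the definitions of $N$, $\xi_0$, $x$, $c$ and $V$. This gives functions $V_A(x)$ and $c_A(x)$, and we put $q_A(x)=1-f_A$. The formulas of [6] are $V_0,c_0,q_0$. Their threshold, which we call $x_{\rm LP}$, is the zero of $q_0$.

**Lemma 3.** *Suppose that Assumption 1 holds and $\alpha\ne n$. For $0<x\le x^*$ and $A\ge A^*$,*
$$\partial_AV_A(x)>0,\qquad \partial_Ac_A(x)<0,\qquad \partial_Aq_A(x)<0 .$$

*Proof.* On $(-\infty,\xi^*]$ we have $f_A\ge f>0$ and $f_A'\ge f'>0$. Write $E=e^{\alpha\xi}$ and $E_0=e^{\alpha\xi_0}$, with $E_0=0$ if $\delta=0$. If $\delta>0$, then $N(\xi_0)=0$ and $N'=N+\lambda f_A$ give $\partial_A\xi_0=-E_0/(\lambda f_A(\xi_0))$. In both cases
$$\partial_A\int_{\xi_0}^\xi f_A=\frac{\lambda E+E_0}{\alpha\lambda}>0 .$$
At fixed $x$, the point $\xi$ therefore stays in $(\xi_0,\xi^*]$, and
$$\frac{d\xi}{dA}=-\frac{\lambda E+E_0}{\alpha\lambda f_A},\qquad \frac{d(e^{-\xi}N)}{dA}=e^{-\xi}\frac{E-E_0}\alpha,\qquad \frac{df_A}{dA}=\frac{\lambda(\delta+z)E-f_A'E_0}{\alpha\lambda f_A}.$$
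Only the sign of the last expression for $\delta>0$ needs an argument. We have $(e^{-\alpha\xi}f_A')'=-nze^{-\alpha\xi}<0$ and $f_A(\xi_0)<\delta$. Hence
$$f_A'(\xi)E_0\le f_A'(\xi_0)E<(\alpha\delta-\delta)E=\lambda\delta E.\qquad∎$$

We also need a closure property of the DA class. Suppose that analytic functions $u_1,\dots,u_j$ of $s$ solve $j$ equations with nonzero Jacobian in $u$. Suppose the equations are built from the $u_i$ and finitely many DA functions of $s$ by arithmetic, $\exp$ and $\log$. Then the $u_i$ are DA. Indeed, consider the field generated by the $u_i$, the subexpressions of the equations, and all derivatives of the given DA functions. It has finite transcendence degree, and Cramer's rule shows that it is closed under differentiation.

**Proposition 4.** *Let one of $a,b,\beta,p,\eta$ vary over an open interval on which Assumption 1 holds and $\alpha\ne n$. Fix $x$ such that $0<x<x^*$ on this interval. Then each of $x^*,V(x),c(x),q(x)$ is DA in that parameter if and only if $z^*$ is.*

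*Proof.* The equation $f_A(\xi^*)=1$ has nonzero derivatives in both $A$ and $\xi^*$. So $z^*$ is DA if and only if $A^*$ is.

Given $A$, the equation $N(\xi_0)=0$, when present, determines $\xi_0$ with nonzero derivative. The first formula in (8) then determines $\xi$ in the same way. Thus each of $V_A(x),c_A(x),q_A(x)$ comes from a nonsingular elementary system. By Lemma 3 the system remains nonsingular when that quantity is given and $A$ is unknown.

The same holds for the zero of $q_A$, since $\partial_xq_A<0$ and $\partial_Aq_A<0$ at $(x^*,A^*)$. ∎

The equality $\alpha=n$ holds for at most one value of the varying parameter. We discard that value in the proofs of hypertranscendence.

**Theorem 5.** *Suppose that $\alpha\gamma>1$ and $\delta<\alpha\gamma$, which are the assumptions of [6]. Then Assumption 1 holds, $A^*<0$ and $x^*>x_{\rm LP}$. On $(0,x_{\rm LP}]$,*
$$V<V_0,\qquad c>c_0,\qquad q>q_0 .$$

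*Proof.* Since $R(f)\ge f$, we have $(f-f_0)'\ge\alpha(f-f_0)$ on $\mathbb R$. If $A^*\ge0$, this gives $f\ge f_0\to\infty$, contradicting $f<2$. So $A^*<0$, and therefore $z^*>(\alpha-n)(1-\delta/\alpha)$. It follows that
$$1-\delta+\frac{\gamma z^*}p>\frac{\lambda(\alpha\gamma-\delta)}{\alpha p}>0 .$$
Integrating Lemma 3 from $A^*$ to $0$ gives the three inequalities on $(0,x^*]$. In particular $q_0(x^*)<0$, so $x_{\rm LP}<x^*$. ∎

The discrepancy arises because [6] fixes the constant $A$ from the behaviour as $x\to\infty$ of an expression that represents $V$ only for $x\le x^*$.

## 4. Volatility and discount rate

Fix $\gamma\in(0,1)$ and $m\in(0,2]$. The parameters $a,b,\beta$ enter $z^*$ only through $\ell=\sqrt{\lambda\gamma}$. By (7), for large $\ell$,
$$z^*=\frac{\ell y^*}\gamma,\qquad y^*=\ell+\varepsilon-w(y^*;\gamma,\varepsilon),\qquad \varepsilon=\frac{m\gamma}\ell. \tag{10}$$

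We use the following classical consequence of the Phragmén–Lindelöf principle.

**(PL)** *Let $F$ be holomorphic and of polynomial growth for large $|s|$ in a sector $|\arg s|<\omega$, where $\pi/2<\omega<\pi$. If $F(s)=O(e^{-\kappa s})$ as $s\to+\infty$ for some $\kappa>0$, then $F\equiv0$.*

To see this, shift $s$, divide by a power of $s$, and pass to the variable $s^{\pi/(2\omega)}$. The result is bounded on a half-plane and decays faster than every exponential on the real axis, so it vanishes.

Put $w^+=w$ and $w^-(y;\varepsilon)=-w(-y;-\varepsilon)$. Both solve (3), and both have the expansion (4). Their sectors overlap around the two halves of the imaginary axis.

**Lemma 6.** *In the upper overlap, for $|\varepsilon|<1$,*
$$w^+-w^-=S(\varepsilon)\,e^{y^2/2-2\varepsilon y}\,y^{\varepsilon^2+4+3\gamma}\,E(y,\varepsilon).$$
*Here $E$ has a uniform expansion in powers of $1/y$, with constant term $1$ and coefficients polynomial in $\varepsilon$. The function $S$ is holomorphic and $S(0)\ne0$.*

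*Proof.* By (3), the difference $\Delta=w^+-w^-$ satisfies
$$\Delta'=\frac{(U^+)^2+w^-(U^++U^-)-\gamma}y\,\Delta=\Big(y-2\varepsilon+\frac{\varepsilon^2+4+3\gamma}y+O(y^{-2})\Big)\Delta .$$
The remainder has a full expansion, and integration gives the formula.

Suppose that $S(0)=0$, and take $\varepsilon=0$. Then $\Delta$ is even, so it vanishes on both overlaps. Thus $w$ is holomorphic at $\infty$, and the expansion $K\sim\sum_{j\ge0}(-1)^je_jy^{-2j-1}$ converges. But (2) can be written as $\frac y2(K^2)'=\gamma K^2+yK-1$, which gives
$$e_0=1,\qquad e_j=(j+\gamma)\sum_{i=0}^{j-1}e_ie_{j-1-i}.$$
Hence $e_j\ge j!$, a contradiction. ∎

For large $|\ell|$ with $|\arg(\pm\ell)|<7\pi/12$, let $y^\pm(\ell)$ solve the equation for $y^*$ in (10), with $w^\pm$ in place of $w$. These solutions exist and are holomorphic, by contraction on the disc $|y-\ell|\le1$. We have $y^+=y^*$ for real $\ell$, and $y^-(\ell)=-y^+(-\ell)$. Iterating the equation shows that both have the same odd asymptotic series,
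$$\hat y=\ell+\frac{m\gamma-1-\gamma}\ell+\frac{2+\delta\gamma}{\ell^3}+\cdots. \tag{11}$$

**Proposition 7.** *The formal series $\hat y$ satisfies no algebraic differential equation.*

*Proof.* In this proof, an expansion means an asymptotic series in $\mathbb C((1/\ell))$.

*Step 1: the difference of the two branches.* The function $D=y^+-y^-$ is even and satisfies
$$D\Big(1+\int_0^1w^+_y(y^-+tD)\,dt\Big)=-\Delta(y^-).$$
The functions $(y^-)^2-\ell^2$, $\varepsilon y^-$ and $\log(y^-/\ell)$ have expansions without positive powers. Lemma 6 therefore gives, in a sector around the positive imaginary axis,
$$D=e^{\ell^2/2}\,\ell^{\,4+3\gamma+m^2\gamma^2/\ell^2}H(\ell),$$
where the expansion of $H$ starts with a nonzero constant. In particular
$$\frac{D'}D=h_0+h_1\log\ell,\qquad h_1=-\frac{2m^2\gamma^2}{\ell^3}\ne0, \tag{12}$$
where $h_0$ has an expansion.

*Step 2: an equation for $\hat y$ holds for both branches.* Suppose that $P(\ell,\hat y,\dots,\hat y^{(r)})=0$. Let $\Phi^\pm$ be the result of substituting $y^\pm$ into $P$. Then $\Phi^\pm$ decays faster than every power on $\{\pm\operatorname{Re}\ell\ge0,\ |\ell|\ge r_1\}$, for a large $r_1$. By Step 1, $|\Phi^+-\Phi^-|\le Ce^{-|\ell|^2/4}$ on the imaginary axis.

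Apply Cauchy's formula to $t^M\Phi^\pm(t)/(t-\ell)$ on these two regions and add the results. For $|\arg\ell|\le\pi/3$ and $|\ell|\ge2r_1$ we obtain
$$|\ell^M\Phi^+(\ell)|\le C\Big(r_1^M+\int_{r_1}^\infty t^Me^{-t^2/4}dt\Big)\le(C_1M)^{M/2},$$
with $C_1$ independent of $M\ge1$. The choice $M=\lfloor|\ell|^2/(eC_1)\rfloor$ gives $\Phi^+=O(e^{-\kappa|\ell|^2})$ with $\kappa>0$. By (PL) in the variable $\ell^2$, we get $\Phi^+\equiv0$. In the same way $\Phi^-\equiv0$.

*Step 3: the logarithm cannot cancel.* Choose $P(\ell,Y_0,\dots,Y_r)\ne0$ of least total degree in the $Y_j$, with $Y_r$ actually occurring. By minimality, $\partial P/\partial Y_r$ does not vanish at $\hat y$. Subtracting the equations for $y^+$ and $y^-$ gives
$$\sum_{j=0}^rL_jD^{(j)}=0 .$$
Here $L_j$ is the mean of $\partial P/\partial Y_j$ along the segment between the two branches. Its expansion is the value of $\partial P/\partial Y_j$ at $\hat y$.

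By (12) and induction, $D^{(j)}/D$ is a polynomial of degree $j$ in $\log\ell$. Its coefficients have expansions, and the leading one is $h_1^j$. Dividing by $D$, we obtain
$$\sum_{j=0}^rC_j(\ell)(\log\ell)^j=0 .$$
Every $C_j$ has an expansion, and that of $C_r=L_rh_1^r$ is nonzero. The summands with nonzero expansion have exact orders $\ell^{k_j}(\log\ell)^j$ with distinct $j$. One of them therefore dominates all the others, a contradiction. ∎

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. Its elements have limits in $[-\infty,\infty]$. It can be enlarged to a Hardy field that contains $\mathbb R$ and is closed under $\exp$, $\log|\cdot|$ and integration (Rosenlicht [9]). In particular, every real formula built by these operations and arithmetic is DA and lies in a Hardy field.

We can now state the first main result.

**Theorem 8.**

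(i) *Let one of $a,b,\beta$ vary, the other parameters being fixed. On no open interval where Assumption 1 holds does $x^*$ satisfy an algebraic differential equation in that parameter. The same is true of $V(x)$, $c(x)$ and $q(x)$, for any fixed $x$ with $0<x<x^*$ on the interval.*

(ii) *Fix $a,b,p,\theta,\eta$. For every DA function $F(\beta)$ that lies in a Hardy field, there is $M$ such that*
$$|x^*(\beta)-F(\beta)|\ge\beta^{-M}\qquad\text{for all large }\beta .$$
*Conversely, for each $M$ some elementary $F$ has error $O(\beta^{-M})$.*

*Proof.* (i) Otherwise $z^*$ is DA by Proposition 4, and so $y^*$ is DA in $\ell$. By analyticity the equation persists for all large $\ell$. Then $\hat y$ satisfies it too, contrary to Proposition 7.

(ii) Assumption 1 holds for large $\beta$ by Theorem 5. By (10) and (11), $z^*$ has an expansion $\hat z=\lambda+\cdots$ in powers of $1/\lambda$.

Suppose first that $\delta>0$. Then $z_0<p\delta/\gamma$, so
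$$A^*e^{\alpha\xi_0}=\Big(1-\frac\delta\alpha-\frac{z^*}{\alpha-n}\Big)\Big(\frac{z_0}{z^*}\Big)^{\alpha\gamma}$$
is smaller than every power of $1/\beta$. The equation $N(\xi_0)=0$ shows that, up to such an error, $z_0$ is a rational function of $\beta$ with a positive limit. Thus, for every $\delta\ge0$, formula (9) gives
$$x^*=\frac{b^2\gamma}{\alpha\mu}\,T+F_0(\beta)+O(\beta^{-\infty}),\qquad T=z^*+\delta\log(z^*/\lambda),$$
with $F_0$ built from rational functions and logarithms. Truncating the expansion $\hat T$ of $T$ proves the converse assertion.

Now suppose that the lower bound fails for every $M$. The function $\tilde F=\alpha\mu(F-F_0)/(b^2\gamma)$ is DA and lies in a Hardy field containing $\mathbb R(\beta)$. If $T_M$ is the partial sum of $\hat T$ through $\beta^{-M}$, then $\liminf\beta^M|\tilde F-T_M|=0$. In a Hardy field this lower limit is a limit, and l'Hôpital's rule allows the estimate to be differentiated.

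Hence $\hat T$ satisfies the differential equation of $\tilde F$. Since
$$\frac{d\hat T}{d\lambda}=\Big(1+\frac\delta{\hat z}\Big)\frac{d\hat z}{d\lambda}-\frac\delta\lambda,$$
the series $\hat z$ lies in a differential field of finite transcendence degree. So does $\hat y$, contrary to Proposition 7. ∎

**Remark 9.** Theorem 8 does not extend to the reinsurance price $\eta$. In (7), the number $\varepsilon=\theta a\sqrt{2\gamma/\beta}/b$ does not involve $\eta$. Thus $y^*$ is found by inverting one fixed solution of (2) at the point $(\lambda\gamma)^{-1/2}$, which is proportional to $\eta$. By Proposition 4, $x^*$ is DA in $\eta$.

## 5. Risk aversion

Now fix $\lambda$ and $m$ with $\delta<\alpha$, and let $n=1/(1-p)$ vary. We show that $z^*$ is exponentially small as $n\to\infty$, and that its second exponential term has a hypertranscendental factor.

Write $Q(k)=k^2-mk-\lambda=(k-k_+)(k-k_-)$. Since $Q(1)=\delta-\alpha<0$, we have $k_-<0<1<k_+$. Since $m>0$, the number $\sigma=k_+/(k_+-k_-)$ lies in $(1/2,1)$. Define
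$$\zeta(k)=-\int_0^k\frac{t\,dt}{Q(t)}=-\sigma\log\Big(1-\frac k{k_+}\Big)-(1-\sigma)\log\Big(1-\frac k{k_-}\Big),\qquad I=\zeta(1)>0 .$$
This function maps $(0,k_+)$ onto $(0,\infty)$. Let $\psi(\zeta)$ be $-k/Q(k)$ regarded as a function of $\zeta$, and put
$$J(n)=\int_0^\infty e^{-n\zeta}\psi(I+\zeta)\,d\zeta .$$

The function $\zeta(k)$ is the Schwarz–Christoffel map of the upper half-plane onto the strip $-(1-\sigma)\pi<\operatorname{Im}\zeta<\sigma\pi$, slit along $[0,\infty)$. Its inverse is real on both horizontal edges of the half-strip $\operatorname{Re}\zeta>0$, $0<\operatorname{Im}\zeta<\sigma\pi$. By reflection, $\psi$ is holomorphic for $\operatorname{Re}\zeta>0$.

For large $\operatorname{Re}\zeta$, the difference $k_+-k$ is a holomorphic function of $e^{-\zeta/\sigma}$ with a simple zero. Near $0$, the function $\psi$ is holomorphic in $\sqrt\zeta$, and $\psi\sim\sqrt{2\zeta/\lambda}$. Hence, for small $\rho$,
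$$|\psi(\zeta)|\le C|\zeta|^{1/2}e^{2|\zeta|}\quad\text{on}\quad\Omega=\{|\arg\zeta|<2\pi/5\}\cup\{0<|\zeta|<\rho,\ |\arg\zeta|<\pi\}. \tag{13}$$
Rotating the path of integration by $\pm\pi/4$ shows that $J$ is holomorphic and bounded for large $|n|$ with $|\arg n|<5\pi/8$.

**Proposition 10.** *There is a function $g$, holomorphic for large $|n|$ with $|\arg n|<5\pi/8$ and satisfying $|g|\asymp|n|^{1/2}$, with the following property. For $|\operatorname{Im}n|<1$ and large $\operatorname{Re}n$, the function $z^*$ extends holomorphically and*
$$z^*=g\,e^{-nI}\Big(1+n\,g\,J\,e^{-nI}+O\big(e^{-\frac32I\operatorname{Re}n}\big)\Big). \tag{14}$$
*Moreover $g\sim\sqrt{\lambda n/(2\pi)}$ as $n\to+\infty$.*

*Proof.* *Step 1: the range $y\ge y_0$.* Put $\nu=n^{-1/2}$, so that $(\gamma,\varepsilon)=(\nu^2,m\nu/\sqrt\lambda)$. For $\nu=0$, equation (2) has the parametric solution
$$y=\frac{e^{-W^2/2}}{\int_{-\infty}^We^{-t^2/2}dt},\qquad K=W+y>0,\qquad W\in\mathbb R. \tag{15}$$
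Indeed, $dy/dW=-yK$ and $dK/dW=1-yK$. The expansion of Mills' ratio gives $1/K-y\to0$ as $W\to-\infty$, so this is the solution of Lemma 1. As $y\to0$ we have $K\to\infty$ and $yK\to0$.

Fix a small $y_0>0$. By Lemma 1 and analytic dependence on parameters, $K(y_0)$ is holomorphic in $\nu$ near $0$. Since $\zeta(k)=k^2/(2\lambda)+O(k^3)$, so is
$$t_0=n\,\zeta\big(\nu\sqrt\lambda\,K(y_0)\big).$$
At $\nu=0$ it equals $K(y_0)^2/2>0$. By the choice of $y_0$, the number $\varkappa=y_0(1+|t_0|)^{1/2}$ can be made as small as we wish for all large $|n|$.

*Step 2: continuation from $y_0$.* In the variable $t=n\zeta(k)$, equation (6) becomes
$$\frac{dz}{dt}=-\frac z{1-z\psi(t/n)},\qquad z(t_0)=\sqrt{\lambda n}\,y_0 .$$
For large real $n$ we have $z^*=z(nI)$.

For $|\arg n|<5\pi/8$, consider the nonempty sector
$$\Sigma_n=\{t_0+re^{i\vartheta}:\ r\ge0,\ |\vartheta|<\pi/4,\ |\vartheta-\arg n|<3\pi/8\}.$$
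If $|n|$ is large, then $t/n\in\Omega$ for all $t\in\Sigma_n$. Writing $z=\sqrt{\lambda n}\,y_0e^{t_0-t-h(t)}$ turns the equation into
$$h(t)=\int_{t_0}^t\frac{z\psi}{1-z\psi}\,dt' .$$
For $|h|\le1$ and large $|n|$, estimate (13) gives $|z\psi|\le C\varkappa e^{-r/2}$, with $C$ independent of $y_0$ and $n$. For small $\varkappa$, the right side is therefore a contraction on holomorphic functions on $\Sigma_n$ that are bounded by $1$.

The fixed point has a limit $h(\infty)$, which is the same along all rays. Along a ray of fixed direction the iterates are locally holomorphic in $n$, so $h(\infty)$ is holomorphic in $n$. Set
$$g=\sqrt{\lambda n}\,y_0e^{t_0-h(\infty)}.$$
Then $|g|\asymp|n|^{1/2}$, and
$$z(t)=g\,e^{-t}\exp\int_t^\infty\frac{z\psi}{1-z\psi}\,dt'. \tag{16}$$

*Step 3: evaluation at the threshold.* For $n$ in the half-strip, the path $t=n(I+\zeta)$, $\zeta\ge0$, lies in $\Sigma_n$. On this path (13) and (16) give
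$$z=ge^{-t}\big(1+O(|n|^{3/2}e^{-I\operatorname{Re}n})\big).$$
Hence the integral in (16) at $t=nI$ equals $ngJe^{-nI}+O(|n|^Ce^{-2I\operatorname{Re}n})$. This proves (14).

Finally, as $n\to+\infty$, we have $\sqrt{\lambda n}\,\psi(t/n)\to\sqrt{2t}$. By dominated convergence and the uniform contraction, $h$ converges uniformly along the real ray to the fixed point for $\nu=0$. That fixed point corresponds to (15), with $t=K^2/2$. So $g/\sqrt{\lambda n}$ tends to $\lim_{W\to\infty}ye^{K^2/2}=(2\pi)^{-1/2}$. ∎

We now use the following result of Hardouin and Singer [3, Corollary 3.4]. *If a nonzero meromorphic function $u$ on $\mathbb C$ is DA and $u(t+1)/u(t)$ is rational, then this ratio equals $Cr(t+1)/r(t)$ for a constant $C$ and a rational function $r$.* Such a ratio has equally many zeros and poles in $\mathbb Z$, counted with multiplicity.

**Proposition 11.** *The function $J$ is hypertranscendental.*

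*Proof.* Suppose that $J$ is DA.

*Step 1: a second solution of the same equation.* For very negative $\operatorname{Re}\zeta$, the function $1/k$ is holomorphic in $e^\zeta$ with a simple zero. So $\psi$ extends from the slit strip to a bounded function on a left half-plane. For $\vartheta$ slightly less than $\pi$, the function $\psi(I+\zeta)$ is therefore analytic and bounded along the ray $\arg\zeta=\vartheta$. For $n<0$ put
$$J^-(n)=\int_0^{\infty e^{i\vartheta}}e^{-n\zeta}\psi(I+\zeta)\,d\zeta .$$

Divide the equation for $J$ by a high power of $n$. Its left side is then the Laplace transform of a finite sum of convolutions of the functions $\zeta^j$ and $\zeta^j\psi(I+\zeta)$. This sum is analytic near $0$ and along both rays, with at most exponential growth. It vanishes on the positive axis by uniqueness of the Laplace transform, and hence also on the other ray. So $J^-$ satisfies the same equation as $J$.

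*Step 2: the difference.* Move the tail of the ray back into the strip and return to the variable $k$. Then $e^{-nI}J$ and $e^{-nI}J^-$ are integrals of
$$\Big(1-\frac k{k_+}\Big)^{n_1}\Big(1-\frac k{k_-}\Big)^{n_2}\frac{k^2}{Q(k)^2},\qquad n_1=\sigma n,\quad n_2=(1-\sigma)n .$$
The first runs from $1$ to $k_+$. The second runs from $1$ to $\infty$ through the upper half-plane.

Regard $n_1,n_2$ for the moment as independent. If $\operatorname{Re}n_1>1>\operatorname{Re}(n_1+n_2)$, the difference of the two integrals is the integral over $(k_+,\infty)$. Substitute $k=k_++(k_+-k_-)t$. Up to a nonzero exponential factor, this integral is
$$\int_0^\infty t^{n_1-2}(1+t)^{n_2-2}\big((1-\sigma)t+\sigma(1+t)\big)^2dt .$$
Expanding the square gives three Beta integrals, whose sum is
$$\frac{\Gamma(n_1-1)\Gamma(1-n_1-n_2)}{\Gamma(2-n_2)}\Big[(1-\sigma)^2n_1(n_1-1)+2\sigma(1-\sigma)(n_1-1)(1-n_2)+\sigma^2n_2(n_2-1)\Big].$$
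Continue meromorphically in $(n_1,n_2)$ and restore their values. The bracket becomes $\sigma(1-\sigma)(n-2)$, so
$$J^--J=C_1e^{C_2n}(n-2)\frac{\Gamma(\sigma n-1)\,\Gamma(1-n)}{\Gamma(2-(1-\sigma)n)},\qquad C_1\ne0 .$$
By the reflection formula, $G(n)=\Gamma(\sigma n)\Gamma((1-\sigma)n)/\Gamma(n)$ is DA.

*Step 3: the contradiction.* The quotient
$$\frac{G(n+1+1/\sigma)\,G(n)}{G(n+1)\,G(n+1/\sigma)}$$
is DA as well. Up to a rational factor it equals
$$u(t)=\frac{\Gamma(t+\sigma_1+\sigma_2)\,\Gamma(t)}{\Gamma(t+\sigma_1)\,\Gamma(t+\sigma_2)},\qquad t=(1-\sigma)n,\quad \sigma_1=1-\sigma,\quad \sigma_2=\frac{1-\sigma}\sigma .$$
Both $\sigma_1$ and $\sigma_2$ lie in $(0,1)$. Therefore
$$\frac{u(t+1)}{u(t)}=\frac{t(t+\sigma_1+\sigma_2)}{(t+\sigma_1)(t+\sigma_2)}$$
has a zero in $\mathbb Z$ and no pole there. This contradicts the result quoted from [3]. ∎

Propositions 10 and 11 yield the second main result.

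**Theorem 12.** *Fix $a,b,\beta,\theta,\eta$. On no open interval of $p\in(0,1)$ where Assumption 1 holds does $x^*$ satisfy an algebraic differential equation in $p$. The same is true of $V(x)$, $c(x)$ and $q(x)$, for any fixed $x$ with $0<x<x^*$ on the interval.*

*Proof.* Otherwise, by Proposition 4 and analyticity, $z^*$ is DA for $n\in(1,\infty)$. By (14), the DA function $e^{nI}z^*$ equals $g+O(e^{-\kappa\operatorname{Re}n})$ in the half-strip, for some $\kappa>0$.

Substitute $g$ into a differential equation for $e^{nI}z^*$. By Cauchy's estimates, the result is exponentially small on the real axis and has polynomial growth for $|\arg n|<3\pi/5$. It vanishes by (PL), so $g$ is DA. Consequently
$$\frac{e^{nI}(e^{nI}z^*-g)}{ng^2}=J+O\big(e^{-\frac12I\operatorname{Re}n}\big)$$
is DA. The same use of (PL) shows that $J$ is DA, contrary to Proposition 11. ∎

## 6. Numerical example

For cheap reinsurance, (9)–(11) give, with $p$ fixed and $\alpha\to\infty$,
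$$x^*=\frac{b^2}{\theta a}\Big(1-p+\frac2{(1-p)\alpha^2}+O(\alpha^{-3})\Big).$$
The formula of [6] is the first term of this expansion.

The example in [6] has $a=0.03$, $b=0.5$, $\beta=0.1$, $\theta=\eta=0.4$ and $p=0.01$. Then $\alpha\approx348.2$ and $x_{\rm LP}=20.625$. The second term is about $3.5\cdot10^{-4}$, too small to be seen in a plot.

When $p\to1$ with the other parameters fixed, Proposition 10 gives instead
$$x^*-\frac{b^2}{\alpha\theta a}\ \sim\ \frac{b^2}{\alpha\theta a}\sqrt{\frac{\lambda(1-p)}{2\pi}}\;e^{-I/(1-p)} .$$
The limit $b^2/(\alpha\theta a)$ is the risk-neutral threshold of [4], about $0.060$ in this example. So for cheap reinsurance, small risk aversion changes the threshold by less than any power of $1-p$.

## 7. Conclusions

For cheap reinsurance, the threshold of [6] is linear in $p$ and quadratic in $b$. The true threshold, wherever it is positive, is hypertranscendental in each of $a,b,\beta,p$, for cheap and non-cheap reinsurance alike. It is differentially algebraic in $\eta$. For large $\beta$, elementary formulas attain every polynomial order of accuracy, and no DA formula in a Hardy field attains all orders at once.

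We have not treated the dependence on $\theta$ with $\eta$ fixed, nor the value at reserves above $x^*$. The theorems also do not exclude formulas whose ingredients are themselves hypertranscendental, such as the Gamma function or special functions whose indices vary with the parameter.
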